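# Optimal Macroitem Sequences on Directed Forests with Weights of Arbitrary Sign in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Linear Programming (LP) relaxation of the Precedence Constrained Knapsack Problem is solved, for all capacities at once, by the optimal sequence of macroitems. Dose, Furini and Locatelli compute this sequence in $O(n^2)$ time when the precedence graph is a directed forest on $n$ items and all weights are positive. We remove the assumption on the weights and lower the exponent. On directed forests with integer profits and weights of arbitrary sign, the sequence has length $O(n^{1.9})$. A deterministic algorithm computes it with $O(n^{1.9})$ arithmetic operations, the item sets being stored in a pointer structure. We also construct forests on which the length is $\Omega(n^{\log_2 3})$, so near-linear time is impossible in this generality. The exact exponent remains open, but the worst-case running time of the algorithm is within a constant factor of the worst-case length, and is therefore optimal.

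**Keywords:** Precedence Constrained Knapsack Problem, Linear Programming relaxation, Parametric closure problem, Forests

## 1 Introduction

Consider a set $\mathcal I$ of $n$ items and a directed acyclic graph $\mathcal G=(\mathcal I,\mathcal A)$, in which an arc $(i,j)$ means that item $i$ requires item $j$. Item $i$ has profit $p_i\in\mathbb Z$ and weight $w_i\in\mathbb Z$. A *closure* is a set of items containing everything that its members require. The *Precedence Constrained Knapsack Problem* (PCKP) is to find a most profitable closure of weight at most a capacity $c$. We call $\mathcal G$ a *directed forest* if its underlying undirected graph has no cycle.

Dose, Furini and Locatelli [3] study the LP relaxation of the PCKP with positive weights. They describe its optimal solutions through an ordered partition of the items, the *optimal sequence of macroitems*. Their main algorithmic result computes this sequence on directed forests in $O(n^2)$ time [3, Theorem 5]. For positive weights a better bound is implicit in earlier work. The macroitems are then the level sets of a weighted isotonic regression, which the algorithm of Kolmogorov, Pock and Rolínek [9] computes on a tree in $O(n\log n)$ time.

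Both algorithms use the fact that a packed item stays packed as the capacity grows. This fails as soon as some items supply the resource instead of consuming it. The same difficulty appears when two criteria are traded against each other. An item may then enter and leave many times, and the sequence may be longer than $n$.

With arbitrary weights, computing the sequence is the *parametric closure problem* of Eppstein [4]. Carlson and Eppstein [1] solve it in $O(n\log n)$ time on trees whose arcs all point to the root. Eppstein [4] bounds the length by $O(n^{t+2})$ for treewidth $t$, with sharper bounds for oriented paths and trees. Fernández-Baca and Slutzki [5, 6] had earlier obtained polynomial bounds for related parametric problems. On a tree, the usual separator recursion, applied at a centroid, gives length $O(n^2)$. We know of no smaller bound for arbitrary orientations. As for lower bounds, parametric problems on general networks can have superpolynomially many breakpoints [2], but [4] left open the construction of partial orders with a superlinear sequence.

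Let $\kappa(n)$ be the largest length of the sequence over directed forests with at most $n$ items and arbitrary integer data. We prove that

$$\kappa(n)=O(n^{1.9})\qquad\text{and}\qquad \kappa(n)=\Omega(n^{\log_2 3}),$$

and that the sequence, with its item sets represented by pointers, can be computed with $O(\kappa(n))$ arithmetic operations. The upper bound is the main contribution. It rests on an exchange identity along a path, which halves the number of subproblems that the separator recursion needs for that path. The dynamic programming scheme of the algorithm is of the kind used in [4, 5, 6], and what is new is its analysis.

Section 2 introduces the parametric problem and collects preliminary facts. Section 3 extends macroitems to arbitrary weights and relates them to optimal LP solutions. Section 4 proves the two bounds on the length. Section 5 presents the algorithm, and Section 6 concludes.

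## 2 The LP relaxation and the parametric closure problem

For $M\subseteq\mathcal I$, let $P(M)$ and $W(M)$ be its total profit and weight, and let $\boldsymbol x^M$ be its indicator vector. The LP relaxation of the PCKP is

$$\max\Big\{\sum_i p_ix_i:\ \sum_i w_ix_i\le c,\quad x_i\le x_j\ \text{ for }(i,j)\in\mathcal A,\quad \boldsymbol x\in[0,1]^{\mathcal I}\Big\}.\tag{1}$$

Relaxing the capacity constraint leads to the convex piecewise-affine function

$$u(\lambda):=\max\{P(M)-\lambda W(M):\ M\text{ is a closure}\},\qquad\lambda\in\mathbb R.\tag{2}$$

The sequence will have one macroitem for each breakpoint of $u$. Thus $\kappa(n)$ is the largest number of breakpoints of (2) on a directed forest with at most $n$ items.

### 2.1 Counting breakpoints

The *jump* of a piecewise-affine function at a point is its right slope minus its left slope. We write $\beta(f)$ for the number of breakpoints of $f$. We write $\beta(f,g)$ for $\beta(f)+\beta(g)$ minus the number of points at which $f$ and $g$ have the same positive jump. The breakpoints of a sum of convex functions are the union of those of the summands. For a maximum we use the following bound.

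**Proposition 1.** *If $f,g,f_1,g_1$ are convex and piecewise affine, then*

$$\beta(\max\{f+f_1,\ g+g_1\})\le\beta(f,g)+\beta(f_1)+\beta(g_1)+1.$$

*Proof.* Suppose that $f$ and $g$ have the same positive jump at $d$ points. Let $e$ be a convex piecewise-affine function with exactly these jumps. Then $f-e$ and $g-e$ are convex, with $\beta(f)-d$ and $\beta(g)-d$ breakpoints. So $\max\{f-e+f_1,\ g-e+g_1\}$ is a maximum of at most $\beta(f)+\beta(g)-2d+\beta(f_1)+\beta(g_1)+2$ affine functions, and it has fewer breakpoints than that. Adding $e$ back creates at most $d$ more. □

### 2.2 A related quadratic problem

It is convenient to replace precedence constraints by rewards on edges.

**Definition 1.** A *system* consists of an undirected forest $(V,E)$, real numbers $p_i,w_i$ for $i\in V$, and real numbers $h_{ij}\ge0$ for $ij\in E$. Its *value function* is

$$u(\lambda):=\max_{\boldsymbol x\in\{0,1\}^V}\ \sum_{i\in V}(p_i-\lambda w_i)x_i+\sum_{ij\in E}h_{ij}x_ix_j .$$

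We denote by $N(n)$ the largest value of $\beta(u)$ over systems with at most $n$ vertices. We denote by $N_3(n)$ the same quantity for forests of maximum degree at most three.

Take $S\subseteq V$, fix the variables outside $S$, and maximize the sum of the terms involving $S$. We call the result, plus any affine function, a *conditional function* on $S$. Fixing a variable only changes the coefficients $p_i$ of its neighbors, so a conditional function has at most $N(|S|)$ breakpoints.

In particular, suppose that the components left by deleting a vertex are arranged in groups of sizes $n_1,\dots,n_d$. Fixing that vertex to $0$ and to $1$, Proposition 1 gives

$$\beta(u)\le 2\sum_{j=1}^d N(n_j)+1.\tag{3}$$

These statements hold with $N_3$ in place of $N$ when the maximum degree is at most three.

A system is *generic* if its coefficients are algebraically independent over $\mathbb Q$. The next result allows us to restrict attention to such systems.

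**Proposition 2.** *A sufficiently small perturbation of a system does not decrease $\beta(u)$. In a generic system, two conditional functions have equal jumps at every common breakpoint.*

*Proof.* Choose a point inside each affine piece of $u$. After a small perturbation, an optimal solution at such a point is also optimal for the original data. The slopes at the chosen points therefore remain distinct.

A breakpoint of a conditional function has the form $(\boldsymbol p\cdot\boldsymbol d+\eta)/(\boldsymbol w\cdot\boldsymbol d)$, and its jump is $|\boldsymbol w\cdot\boldsymbol d|$. Here $\boldsymbol d\in\{0,\pm1\}^V\setminus\{\boldsymbol 0\}$ is the difference of two solutions, and $\eta$ is an integer combination of the $h_{ij}$. If two such breakpoints coincide in a generic system, then

$$(\boldsymbol p\cdot\boldsymbol d+\eta)(\boldsymbol w\cdot\boldsymbol d')=(\boldsymbol p\cdot\boldsymbol d'+\eta')(\boldsymbol w\cdot\boldsymbol d)$$

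is a polynomial identity. The coefficients of $p_iw_j$ give $d_id'_j=d'_id_j$ for all $i,j$. Hence $\boldsymbol d'=\pm\boldsymbol d$. □

The last result of this section shows that $\kappa$, $N$ and $N_3$ have the same order of growth.

**Proposition 3.**

*(i) Add to a system on $n$ vertices any feasible set of constraints of the forms $x_i=0$, $x_i=1$, and $x_i\le x_j$ with $ij\in E$. The resulting value function has at most $N(n)$ breakpoints, and at most $N_3(n)$ if the maximum degree is at most three.*

*(ii) For $n\ge1$ we have $\kappa(n)\le N(n)\le\kappa(2n)$, $\ N(n)\le N_3(2n)$, and $N(2n)\le7N(n)$.*

*Proof.* (i) Replace the constraints by the terms $-\Lambda x_i$, $-\Lambda(1-x_i)$ and $-\Lambda x_i(1-x_j)$. Up to an additive constant, this gives a system on the same forest. For large $\Lambda$, its value function equals the constrained one on a bounded open interval containing all breakpoints of the latter.

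(ii) Part (i) gives $\kappa(n)\le N(n)$. Conversely, by perturbing and scaling we may assume that a system has integer data. Replace each edge $ij$ by an item of profit $h_{ij}$ and weight $0$ that requires $i$ and $j$. This directed forest has fewer than $2n$ items and the same value function.

Next, replace each vertex of degree $d\ge4$ by a path of $d-2$ copies of degree three, constrained to be equal. One copy keeps $p_i$ and $w_i$, and the others have zero data. In a forest, the sum of $\max\{0,\deg i-2\}$ over all vertices is at most the number of leaves. So the new forest has at most $2n$ vertices, and (i) gives $N(n)\le N_3(2n)$.

Finally, connect a forest on at most $2n$ vertices by edges with $h_{ij}=0$. Delete a *centroid*, that is, a vertex leaving components with at most half of the vertices. While there are four or more groups of components, merge the two smallest. This leaves at most three groups, each of size at most $n$. By (3), $N(2n)\le6N(n)+1\le7N(n)$. □

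## 3 Macroitems and optimal solutions of the LP relaxation

Let $\lambda_1>\dots>\lambda_k$ be the breakpoints of (2), and set $\lambda_0=+\infty$ and $\lambda_{k+1}=-\infty$. The family of optimal closures is constant on each interval $(\lambda_{r+1},\lambda_r)$. It is closed under intersection, because the values of $M\cap M'$ and $M\cup M'$ have the same sum as those of $M$ and $M'$. Let $\mathcal M_r$ be its smallest member.

**Definition 2.** For $r=1,\dots,k$, the $r$-th *macroitem* $\mathcal I_r$ consists of the *entering* items $\mathcal M_r\setminus\mathcal M_{r-1}$ and the *leaving* items $\mathcal M_{r-1}\setminus\mathcal M_r$. Its profit and weight are

$$P_r:=P(\mathcal M_r)-P(\mathcal M_{r-1}),\qquad W_r:=W(\mathcal M_r)-W(\mathcal M_{r-1}).$$

The *optimal sequence of macroitems* is $(\mathcal I_1,\dots,\mathcal I_k)$, started from $\mathcal M_0$.

Convexity and continuity of $u$ give $W_r>0$ and $P_r/W_r=\lambda_r$. For positive weights, $\mathcal M_0$ is empty, no item leaves, and we recover the sequence of [3, Theorem 2].

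As an example, take three items with $(p_i,w_i)$ equal to $(1,1)$, $(-5,-2)$ and $(2,0)$, where item 3 requires items 1 and 2. The closures $\mathcal M_r$ are $\{2\}$, $\{1,2,3\}$, $\emptyset$, $\{1\}$, and the ratios are $3,2,1$. Item 1 enters, leaves and enters again.

The standard Lagrangian argument shows that the primal solution of [3, Theorem 3] remains valid.

**Proposition 4.** *Let $k^+$ be the number of positive breakpoints. If $c<W(\mathcal M_0)$, then (1) is infeasible. If $c\ge W(\mathcal M_{k^+})$, then $\boldsymbol x^{\mathcal M_{k^+}}$ is optimal. Otherwise, let $r\le k^+$ satisfy $W(\mathcal M_{r-1})\le c<W(\mathcal M_r)$. Then an optimal solution is*

$$\boldsymbol x^{\mathcal M_{r-1}}+\frac{c-W(\mathcal M_{r-1})}{W_r}\big(\boldsymbol x^{\mathcal M_r}-\boldsymbol x^{\mathcal M_{r-1}}\big).$$

*Proof.* A feasible vector $\boldsymbol x$ is a convex combination of the indicator vectors of the closures $\{i:x_i\ge\tau\}$, $0<\tau\le1$. Its weight is therefore at least $W(\mathcal M_0)$, the minimum weight of a closure. Its profit is at most $c\lambda+u(\lambda)$ for every $\lambda\ge0$. The two proposed solutions are feasible, and they attain this bound at $\lambda=0$ and $\lambda=\lambda_r$, respectively. □

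## 4 Length of the optimal sequence of macroitems on directed forests

Inequality (3), applied at a centroid, may produce four subproblems of half the size. This is the source of the quadratic bound. We improve on it in two ways, according to whether the tree has a vertex with three large branches or consists of small subtrees attached to a path.

### 4.1 Notation

Set $\gamma:=1.9$. Consider a generic system on a tree with $n\ge3$ vertices and maximum degree at most three. The *branches* of a vertex are the components left by deleting it.

Root the tree at a centroid. Descend into each of its two largest branches, always moving to a child with a largest subtree, as in the heavy paths of [10]. This gives a path $v_1,\dots,v_t$ between two leaves. The *block* $B_s$ consists of $v_s$ and its branch off the path, if there is one. Let $\ell_s:=|B_s|$.

If $\ell_s\ge2$, then $v_s$ has three branches with at least $\ell_s-1$ vertices each. At the centroid this holds by construction. At any other $v_s$, the path continues into the larger child subtree, and the branch containing the centroid has at least $n/2$ vertices.

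Let $U_s^y(\lambda)$ be the maximum of the terms within $B_s$, given $x_{v_s}=y$. Let $h_s$ be the coefficient of the edge $v_sv_{s+1}$. For fixed indices $i<j$ and a binary vector $\boldsymbol\xi=(\xi_i,\dots,\xi_j)$, put

$$\Psi(\boldsymbol\xi):=\sum_{i<s<j}U_s^{\xi_s}+\sum_{i\le s<j}h_s\xi_s\xi_{s+1},$$

$$H^{yz}:=\max\{\Psi(\boldsymbol\xi):\ \xi_i=y,\ \xi_j=z\},\qquad R:=\Psi(\boldsymbol 0)+\Psi(\boldsymbol 1).$$

These are convex functions of $\lambda$. Each $H^{yz}$ is a conditional function on the union of the blocks strictly between $B_i$ and $B_j$. The function $R$ is simpler, being a sum over single blocks:

$$\beta(R)\le2\sum_{i<s<j}N_3(\ell_s).\tag{4}$$

### 4.2 An exchange identity on paths

The next proposition shows that two of the four functions $H^{yz}$ can be traded for $R$. Its first part is proved by exchanging tails, a device familiar from the theory of nonintersecting paths [7].

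**Proposition 5.** *We have*

$$H^{00}+H^{11}=\max\{H^{01}+H^{10},\ R\}.\tag{5}$$

*Moreover, let $Q^0,Q^1$ be convex and piecewise affine, and let $F^y:=\max_z(H^{yz}+Q^z)$. Then*

$$\beta(F^0+F^1)\le\beta(H^{01})+\beta(H^{10})+3\beta(R)+2\beta(Q^0)+2\beta(Q^1)+4.\tag{6}$$

*Proof.* Fix $\lambda$. Since $h_s\ge0$, we have $\Psi(\boldsymbol\xi\wedge\boldsymbol\xi')+\Psi(\boldsymbol\xi\vee\boldsymbol\xi')\ge\Psi(\boldsymbol\xi)+\Psi(\boldsymbol\xi')$. Applied to maximizers for $H^{01}$ and $H^{10}$, this gives $H^{00}+H^{11}\ge H^{01}+H^{10}$. Clearly also $H^{00}+H^{11}\ge R$.

Conversely, let $\boldsymbol\xi$ and $\boldsymbol\xi'$ be maximizers for $H^{00}$ and $H^{11}$. Replacing them by their meet and join, we may assume $\boldsymbol\xi\le\boldsymbol\xi'$. If $\xi_s=\xi'_s$ for some $s$, exchange their entries after position $s$. This preserves the total value and produces vectors with ends $01$ and $10$. If there is no such $s$, then $\boldsymbol\xi=\boldsymbol 0$ and $\boldsymbol\xi'=\boldsymbol 1$. This proves (5).

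Now put $G^z:=H^{0z}+H^{1z}$. Expanding $F^0+F^1$ and using (5), we obtain the maximum of the four functions

$$G^0+2Q^0,\qquad G^1+2Q^1,\qquad R+Q^0+Q^1,\qquad H^{01}+H^{10}+Q^0+Q^1 .$$

By (5), the fourth is at most the average of the first two, so it can be dropped. Two applications of Proposition 1 give

$$\beta(F^0+F^1)\le\beta(G^0,G^1)+\beta(R)+2\beta(Q^0)+2\beta(Q^1)+2.\tag{7}$$

It remains to bound $\beta(G^0,G^1)$. Consider a point that is a breakpoint of $\nu$ of the functions $H^{01},H^{10}$ and of $\nu'$ of the functions $H^{00},H^{11}$, with $\nu+\nu'\ge1$. By Proposition 2, all these jumps are equal. The point therefore contributes $2$ to $\beta(G^0,G^1)$ if $\nu+\nu'=3$, and $1$ otherwise.

This contribution exceeds $\nu$ only if $\nu=0$ or $(\nu,\nu')=(1,2)$. In both cases the excess is one and $\nu'>\nu$. So the point is then a positive jump of

$$\Delta:=H^{00}+H^{11}-H^{01}-H^{10}=\max\{0,\ R-H^{01}-H^{10}\}.$$

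On each of the $\beta(R)+1$ closed pieces of $R$, the function $R-H^{01}-H^{10}$ is concave, so the set where it is positive is an interval. Near any point other than an endpoint of one of these intervals, $\Delta$ is concave or identically zero. Hence $\Delta$ has at most $2\beta(R)+2$ positive jumps, and

$$\beta(G^0,G^1)\le\beta(H^{01})+\beta(H^{10})+2\beta(R)+2.$$

Substituting into (7) proves (6). □

We now cut the path at three blocks $B_{s_1},B_{s_2},B_{s_3}$, with $s_1<s_2<s_3$, of sizes $q_1,q_2,q_3$. The other blocks form four runs, possibly empty, of total sizes $o_1,m_1,m_2,o_2$ from left to right. We call the blocks in the two middle runs *inner*. For $e\ge1$ define

$$S_e:=4(o_1^e+q_1^e+q_3^e+o_2^e)+2(m_1^e+q_2^e+m_2^e)+6\sum_{s\text{ inner}}\ell_s^e .$$

Repeated use of (3) would put a coefficient $4$ on the middle runs. Proposition 5 lowers it to $2$, at the price of the last sum.

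**Proposition 6.** *If $N_3(n')\le C(n')^\gamma$ for all $n'<n$, then $\beta(u)\le CS_\gamma+9$.*

*Proof.* Apply Proposition 5 with $i=s_2$ and $j=s_3$. Let $Q^z$ be the maximum of the terms within $B_{s_3}\cup\dots\cup B_t$, given $x_{v_{s_3}}=z$. Then $\beta(Q^z)\le C(q_3^\gamma+o_2^\gamma)$ and $\beta(H^{yz})\le Cm_2^\gamma$. By (4) and (6),

$$\beta(F^0+F^1)\le C\Big(2m_2^\gamma+6\sum_{s_2<s<s_3}\ell_s^\gamma+4q_3^\gamma+4o_2^\gamma\Big)+4 .$$

The symmetric bound holds for the functions $\tilde F^y$ defined in the same way to the left of $v_{s_2}$.

We have $u=\max\{u^0,u^1\}$, where $u^y=\tilde F^y+U_{s_2}^y+F^y$ is the optimum given $x_{v_{s_2}}=y$. Proposition 2 gives $\beta(u^0,u^1)=\beta(u^0+u^1)$. By Proposition 1,

$$\beta(u)\le\beta(\tilde F^0+\tilde F^1)+2Cq_2^\gamma+\beta(F^0+F^1)+1\le CS_\gamma+9.\qquad\square$$

### 4.3 Upper bound

When all blocks are small, good cuts can be found by averaging over shifts, in the spirit of [8]. All decimal bounds below are rounded in the safe direction.

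**Proposition 7.** *If every block has at most $2n/17$ vertices, then the three blocks can be chosen so that $S_\gamma\le0.995\,n^\gamma$.*

*Proof.* Multiply all sizes by $3.4/n$, and lay out the blocks as consecutive intervals covering $[0,3.4]$. Each has length at most $0.4$. Choose $\theta$ uniformly in $[0.2,1.2]$, and cut at the blocks containing the points $\theta$, $\theta+1$ and $\theta+2$. These blocks are distinct.

Let the $i$-th point divide its block into a left part of length $a_i$ and a right part of length $b_i$. Then $q_i=a_i+b_i$ and

$$o_1=\theta-a_1,\quad m_1=1-b_1-a_2,\quad m_2=1-b_2-a_3,\quad o_2=1.4-\theta-b_3 .$$

We have $4o_1^2+4q_1^2=4\theta^2-8o_1a_1+8q_1b_1-4b_1^2$ and $2m_1^2\le2-4b_1-4a_2+4b_1^2+4a_2^2$. Adding these and their mirror images gives

$$S_2\le4\theta^2+4(1.4-\theta)^2+4+\varphi_1+\varphi_2+\varphi_3+6\sum_{s\text{ inner}}\ell_s^2,\tag{8}$$

where

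$$\begin{aligned}\varphi_1&=-8o_1a_1-4(1-2q_1)b_1,\\ \varphi_2&=2q_2^2-4q_2+4a_2^2+4b_2^2,\\ \varphi_3&=-8o_2b_3-4(1-2q_3)a_3 .\end{aligned}$$

The first three terms of (8) have total expectation $\frac83(1.2^3-0.2^3)+4<8.587$.

We distribute the expectation of the other terms among the blocks. The three points have density one on $[0.2,1.2]$, $[1.2,2.2]$ and $[2.2,3.2]$, respectively. The *share* of a block $[l,l+q]$ is the integral of the relevant $\varphi_i$ over the positions in the block, plus $6q^2$ times the probability that the block is inner. Up to reflection there are three cases.

- *The block lies in $[0,1.2]$.* If $l<0.2$, it is never inner, and its share is nonpositive because $\varphi_1\le0$. Otherwise it is inner with probability $l-0.2$. Since $l+q\le1.2$ and $q\le0.4$, its share is
$$-4lq^2-2(1-2q)q^2+6q^2(l-0.2)=q^2(2l+4q-3.2)\le0 .$$

- *The block lies in $[1.2,2.2]$.* It is inner with probability $1-q$. Since $q\le0.4$, its share is
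$$2q^3-4q^2+\tfrac83q^3+6q^2(1-q)=2q^2-\tfrac43q^3\le0.587\,q .$$

- *The block has $1.2$ in its interior.* Put $d=1.2-l$. The block is inner when $l+q-1<\theta<l$, again with probability $1-q$. Compared with the previous case, $\varphi_1$ replaces $\varphi_2$ at the positions $l+a$ with $0\le a\le d$. This changes the share by
$$\int_0^d\big((4-8l)a-8a^2+2q^2\big)\,da=2q^2d-2.8d^2+\tfrac43d^3 .$$
Since $d\le q\le0.4$, the share is at most
$$0.587(q-d)+0.907d-2.266d^2\le0.587(q-d)+0.091 .$$

The lengths multiplied by $0.587$ add up to the length of $[1.2,2.2]$, and at most two blocks are of the third kind. Hence some choice of $\theta$ has

$$S_2\le8.587+0.587+2\cdot0.091=9.356 .$$

Every choice has $S_1\le4\cdot3.4+4(m_1+m_2)\le21.6$. By Hölder's inequality,

$$S_\gamma\le S_2^{0.9}S_1^{0.1}<10.173 .$$

Since $3.4^\gamma>10.228$, undoing the scaling gives $S_\gamma\le0.995\,n^\gamma$. □

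We can now prove the main result.

**Theorem 1.** *On a directed forest with $n$ items and integer profits and weights of arbitrary sign, the optimal sequence has $O(n^{1.9})$ macroitems.*

*Proof.* By Proposition 3, it suffices to prove $N_3(n)\le Cn^\gamma$. Choose $C\ge1$ so that this holds for $n<2000$, and proceed by induction. Consider a system of maximum degree at most three on $n\ge2000$ vertices. We may assume that it is a tree, by repeatedly joining two components at vertices of degree at most one with $h_{ij}=0$. By Proposition 2, we may also assume that it is generic.

If all blocks have at most $2n/17$ vertices, Propositions 6 and 7 give $\beta(u)\le0.995\,Cn^\gamma+9\le Cn^\gamma$.

Otherwise, some vertex $v$ has three branches, of sizes $l\ge r\ge q\ge2n/17-1\ge0.117n$. Inequality (3) at $v$ gives

$$\beta(u)\le2C(l^\gamma+r^\gamma+q^\gamma)+1.\tag{9}$$

For a second bound, root the tree at $v$. In the largest branch, let $v'$ be a deepest vertex whose subtree has more than $0.684\,l$ vertices. Its children have subtrees of sizes $n_j\le0.684\,l$. The part of the branch outside the subtree of $v'$ has size $l'<0.316\,l$. Fixing first $v'$ and then $v$, we get

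$$\beta(u)\le2C\sum_jn_j^\gamma+4C\big((l')^\gamma+r^\gamma+q^\gamma\big)+3 .$$

Both $2\cdot0.684^{0.9}$ and $4\cdot0.316^{0.9}$ are below $1.421$, and $l'+\sum_jn_j\le l$. Therefore

$$\beta(u)\le C\big(1.421\,l^\gamma+4r^\gamma+4q^\gamma\big)+3.\tag{10}$$

Divide $l,r,q$ by $n$, and increase $l$ so that $l+r+q=1$. This only weakens (9) and (10). Now $l\le0.766$. If $l\le0.45$, then $2(l^\gamma+r^\gamma+q^\gamma)\le2l^{0.9}<0.98$.

For larger $l$, convexity gives $r^\gamma+q^\gamma\le\psi(l):=0.117^\gamma+(0.883-l)^\gamma$. The two functions in the following table are convex in $l$, so it suffices to evaluate them at the ends of their ranges.

| Bound | Coefficient of $Cn^\gamma$ | Range of $l$ | Left end | Right end |
|---|---|---|---|---|
| (9) | $2l^\gamma+2\psi(l)$ | $[0.45,\ 0.6]$ | $<0.881$ | $<0.974$ |
| (10) | $1.421\,l^\gamma+4\psi(l)$ | $[0.6,\ 0.766]$ | $<0.970$ | $<0.993$ |

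In every case $\beta(u)\le0.993\,Cn^\gamma+3\le Cn^\gamma$. □

### 4.4 Lower bound

We show that doubling the size of a forest can triple the number of breakpoints. Iterating a zigzag map is a known way of producing many affine pieces in neural networks [11]. A tree cannot reuse an intermediate result, and the point here is that three folds need only two copies of it.

**Proposition 8.** *For all integers $n\ge m\ge1$, we have $N(n)\ge\frac19(n/m)^{\log_23}N(m)$.*

*Proof.* The *signal* of a system on a rooted tree is $\sigma=u^1-u^0$, where $u^y$ is the optimum with the root fixed to $y$. If $\sigma$ is a signal, then so is $a\sigma+a'$, on the same tree, for all real $a$ and $a'$. Indeed, we can multiply the data by $|a|$ and change the profit of the root. We can also change the sign by substituting $1-x_i$ for every $x_i$, which preserves the quadratic coefficients.

Write $[\tau]:=\min\{1,\max\{0,\tau\}\}$, and let $i$ be a vertex of another system. We claim that a copy of the tree of $\sigma$ can be attached to $i$ so that maximizing over its variables adds

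$$g(\lambda)+a\,[\sigma(\lambda)]\,x_i\tag{11}$$

to the objective, with $g$ convex and piecewise affine.

For $a\ge0$, give the copy the signal $a(\sigma-1)$, and join its root to $i$ with coefficient $a$. Its optimum for $x_i=0$ is its value function $g$. Its optimum for $x_i=1$ is larger by

$$\max\{0,a\sigma\}-\max\{0,a(\sigma-1)\}=a[\sigma].$$

For $a<0$, use $a[\sigma]=|a|\,[1-\sigma]+a$ and add $a$ to $p_i$. This proves the claim.

Now define

$$T_0(\lambda):=\lambda,\qquad T_{j+1}:=3T_j-2\,[3T_j-1].$$

By (11) and induction, $T_j$ is the signal of a tree with $2^j$ vertices. The map $\tau\mapsto3\tau-2[3\tau-1]$ sends each third of $[0,1]$ affinely onto $[0,1]$. Hence $[0,1]$ splits into $3^j$ intervals, each mapped affinely onto $[0,1]$ by $T_j$.

Take a system on at most $m$ vertices whose value function $u$ has $N(m)$ breakpoints. After an affine change of parameter, they all lie in $(0,1)$. For each vertex $i$, delete the term $-\lambda w_ix_i$ and apply (11) with $\sigma=T_j$ and $a=-w_i$. On $[0,1]$, the new value function is $u(T_j(\lambda))$ plus a convex function.

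Inside each of the $3^j$ intervals, $u\circ T_j$ is convex with $N(m)$ breakpoints. Adding a convex function cannot cancel them. Thus

$$N\big((2^j+1)m\big)\ge3^jN(m).$$

If $n<2m$, the proposition follows from monotonicity of $N$. Otherwise choose $j\ge0$ with $2^{j+1}\le n/m<2^{j+2}$. Then $N(n)\ge3^jN(m)$ and $(n/m)^{\log_23}<9\cdot3^j$. □

**Theorem 2.** *There are directed forests with at most $n$ items and integer data of arbitrary sign whose optimal sequence has $\Omega(n^{\log_23})$ macroitems.*

*Proof.* Apply Proposition 8 with $m=1$, where $N(1)=1$, and use $\kappa(2n)\ge N(n)$. □

## 5 Algorithm for computing the optimal sequence of macroitems on directed forests

Since an item may belong to many macroitems, we store the item sets through pointers. Running times count arithmetic operations and comparisons at unit cost.

First connect the components of $\mathcal G$ in a chain, by edges carrying no constraint. Then split the vertices of large degree as in Proposition 3. This gives an equivalent instance on a tree with $n'\le2n$ vertices and maximum degree at most three. Item $i$ has at most $1+\deg i$ copies.

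We decompose this tree recursively into connected *clusters*, starting from the whole tree. Let $\partial K$ be the set of outside neighbors of a cluster $K$. If $|\partial K|\le2$, the *pivot* of $K$ is a centroid of $K$. If $|\partial K|=3$, the pivot is the vertex at which the paths between the three outside neighbors meet, which lies in $K$. The *children* of $K$ are the components left by deleting the pivot, and there are at most three.

A child has at most three outside neighbors in the first case, and at most two in the second. So the two cases are exhaustive, and sizes halve at least every two steps. Each vertex therefore lies in at most two clusters with size in any range $(m/2,m]$. There are thus at most $4n'/m$ such clusters, and the decomposition takes $O(n\log n)$ time.

For a cluster $K$ and a binary assignment to $\partial K$, consider the maximum of $\sum_{i\in K}(p_i-\lambda w_i)x_i$ under the constraints involving $K$. Its *table* lists the affine pieces of this function in order, and is empty if the constraints are infeasible.

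**Algorithm 1.** Process the clusters from children to parents. For each cluster $K$, and each of the at most eight assignments to $\partial K$, do the following.

1. For each feasible value $y\in\{0,1\}$ of the pivot, add the pivot's term to the corresponding tables of the children.
2. Take the pointwise maximum of the resulting functions, preferring $y=0$ on intervals where they coincide.
3. For each piece, store a *record* with its profit, its weight, the value $y$, and pointers to the children's records that were used.

Return the table of the whole tree.

**Theorem 3.** *On a directed forest with $n\ge2$ items and integer profits and weights of arbitrary sign, Algorithm 1 computes all the values $P(\mathcal M_r)$, $W(\mathcal M_r)$ and $\lambda_r$ in time $O(\kappa(n))$, and hence in time $O(n^{1.9})$. This is optimal in the worst case, up to a constant factor. From the records, any $\mathcal M_r$ can be listed in $O(n)$ time, and any $\mathcal I_r$ in $O\big(\sum_{i\in\mathcal I_r}(1+\deg i)\log n\big)$ time.*

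*Proof.* Once $\partial K$ and the pivot are fixed, the children are independent, so the tables are correct. The smallest optimal solution has pivot value $0$ whenever some optimal solution does, and it is smallest on each child. On the interior of a piece it is constant, and so are the children's pieces that it uses. By induction, each record represents the smallest optimal solution on its piece. The final table therefore represents $\mathcal M_0,\dots,\mathcal M_k$.

By Proposition 3(i), a table of $K$ or of one of its children has at most $N(|K|)+1$ pieces. Steps 1 to 3 are simultaneous scans of a constant number of sorted lists, so they take $O(N(|K|))$ time. All coefficients are sums of input numbers, and breakpoints are compared exactly by cross-multiplication.

At most $4\cdot2^j$ clusters have size in $(n'/2^{j+1},\,n'/2^j]$. By Proposition 8, each of them satisfies $N(|K|)\le9\cdot3^{-j}N(n')$. The total time is therefore

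$$O\Big(n\log n+N(n')\sum_{j\ge0}(2/3)^j\Big)=O(N(2n)).$$

By Proposition 3(ii), $N(2n)\le7^3N(\lfloor n/2\rfloor)\le7^3\kappa(n)$, and Theorem 1 applies. Some instance has $\kappa(n)$ distinct ratios to output, which proves optimality.

Following the pointers from a final record lists $\mathcal M_r$ in $O(n)$ time. To list $\mathcal I_r$, follow the pointers for $\mathcal M_{r-1}$ and $\mathcal M_r$ together, and stop wherever they reach the same record. This happens at $K$ whenever the two solutions agree on $K\cup\partial K$. So every expanded cluster contains a changed vertex or a neighbor of one. Each vertex has at most three neighbors and lies in $O(\log n)$ clusters, which gives the stated bound. □

*Remark 1.* After Algorithm 1 has run, Proposition 4 and a binary search give the optimal value of (1) for any capacity in $O(\log n)$ time. An optimal solution takes $O(n)$ time.

*Remark 2.* If all weights are positive, the solutions in each table are nested, so a table of $K$ has at most $|K|+1$ pieces. Algorithm 1 then runs in $O(n\log n)$ time, including the explicit listing of all macroitems. In the setting of [3], it thus matches the bound that follows from [9].

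## 6 Conclusion

On directed forests, the optimal sequence of macroitems can be computed in subquadratic time with no assumption on the signs of the weights. Its worst-case length lies between $\Omega(n^{\log_23})$ and $O(n^{1.9})$, and Algorithm 1 computes it, with implicitly stored item sets, in time proportional to that worst-case length.

We have not determined the true order of $\kappa(n)$, and we do not claim that either exponent is tight. By Theorem 3, any better upper bound on $\kappa(n)$ is also a better bound on the running time of the same algorithm. It would also be of interest to find an analogue of identity (5) for graphs of larger treewidth.

## References

[1] J. Carlson and D. Eppstein. The weighted maximum-mean subtree and other bicriterion subtree problems. In *Scandinavian Workshop on Algorithm Theory*, 2006. arXiv:cs/0503023.

[2] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26:64–75, 1983.

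[3] V. Dose, F. Furini, and M. Locatelli. Optimal macroitem sequences in the precedence constrained knapsack problem. Preprint.

[4] D. Eppstein. The parametric closure problem. *ACM Transactions on Algorithms*, 14(1), 2018. arXiv:1504.04073.

[5] D. Fernández-Baca and G. Slutzki. Solving parametric problems on trees. *Journal of Algorithms*, 10(3):381–402, 1989.

[6] D. Fernández-Baca and G. Slutzki. Parametric problems on graphs of bounded tree-width. *Journal of Algorithms*, 16(3):408–430, 1994.

[7] I. Gessel and G. Viennot. Binomial determinants, paths, and hook length formulae. *Advances in Mathematics*, 58(3):300–321, 1985.

[8] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.

[9] V. Kolmogorov, T. Pock, and M. Rolínek. Total variation on a tree. *SIAM Journal on Imaging Sciences*, 9(2):605–636, 2016. arXiv:1502.07770.

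[10] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.

[11] M. Telgarsky. Benefits of depth in neural networks. In *Conference on Learning Theory*, 2016.
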